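# The Exact Limit of Few-shot Subspace Learning for Arbitrary Task Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many small regression tasks can together reveal a subspace that none of them determines alone. The accuracy of this process is usually expressed through the smallest eigenvalue of the task Gram matrix. We show that this eigenvalue does not determine the error when tasks have fewer samples than features, and we identify the quantity that does. For every matrix of task coefficients, we prove a local minimax lower bound given by a matrix fixed-point equation. The bound holds in all directions at once and can exceed the eigenvalue-based rate by an arbitrary factor. Its leading constant is exact: for Gaussian features, under explicit conditions on the sample size and noise level, a polynomial-time algorithm attains it without knowing the task coefficients. Neither result assumes incoherence or a bounded condition number.

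## 1 Introduction

When every data set is small, one may hope to compensate by collecting many of them. The simplest model of this situation has $T$ tasks with $m$ samples each:
$$y_t=X_t\theta_t+\xi_t,\qquad \theta_t=B^\top w_t,\qquad t=1,\dots,T. \tag{1.1}$$
Here $X_t\in\mathbb R^{m\times d}$ holds the features, the noise $\xi_t$ has level $\sigma$, and $B\in\mathbb R^{s\times d}$ is common to all tasks. The vectors $w_t\in\mathbb R^s$ are the rows of the task matrix $W$. The aim is to learn the row space of $B$.

Zhang, Liu and Zhang [1] proposed Meta Subspace Pursuit for this problem. Their only condition on $W$ is task diversity, $\lambda_s:=\lambda_{\min}(W^\top W/T)\ge L_s$. They state a sine-angle bound of order $\sigma\sqrt{d/(L_sm)}$, and they ask two questions. How does the error decay with $T$? What is the local minimax limit when diversity nearly fails?

We answer both questions through the $s\times s$ equation
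$$A^{-1}=I+\frac md\sum_{t=1}^T\frac{w_tw_t^\top}{\sigma^2+w_t^\top Aw_t}. \tag{1.2}$$
In the sense made precise in Section 3, the best possible squared distance from $B^\top u$ to an estimated subspace is $u^\top Au$, simultaneously for all $u$.

### Related Work

Tripuraneni, Jin and Jordan [2] proved early lower bounds for (1.1). Thekumparampil et al. [3] gave nearly matching algorithms for incoherent, well-conditioned $W$. For bounded coefficients and $\sigma\asymp1$, Niu et al. [4] proved the minimax lower bound
$$\sqrt{\frac{d}{mT\lambda_s}}+\sqrt{\frac{d}{m^2T\lambda_s^2}} \tag{1.3}$$
up to constants and truncation at one. Cai, Chakraborty and Kpotufe [5] matched (1.3) without a condition-number factor. Their sharp result for linear regression has $m\gtrsim d$. These rates are worst cases over a class of task matrices, and their constants are unspecified.

The closest work is that of Yang and Wu [6], who study isotropic Gaussian random coefficients and bounded task sizes. They find that the information in a task saturates, and they characterize the risk up to constants by a scalar equation. Their characterization requires that no task with $m>s$ be saturated, and they show that it can fail otherwise. Truncation of task information also appears in Duchi et al. [7]. Equation (1.2) is a matrix counterpart for fixed coefficients, and it covers the saturated regime.

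Equations of the form (1.2) are familiar as deterministic equivalents in random matrix theory [8, 9, 10], and they resemble those of robust scatter estimation [11]. We use the standard leave-one-out method of the former literature. Here it has to give relative errors that are uniform in $W$, $T$ and $\sigma$.

### A Prelude to Our Approach and Our Contributions

A task supplies only $m$ equations, however large its coefficient is. The part of $\theta_t$ that is not yet learned acts as extra noise, of variance $w_t^\top Aw_t$. This explains the denominator in (1.2). Our contributions are as follows.

1. We prove that no estimator beats (1.2) near any given $W$, even if it is told $W$. This holds for every $m$, $T$ and $\sigma>0$, for sub-Gaussian features, once $d\ge Cs$.
2. We give a polynomial-time estimator that does not know $W$ and attains the bound, up to factors arbitrarily close to one in the error and the sample size.
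3. We show that the familiar $T^{-1/2}$ decay has a sharp threshold at task leverage $m/d$. Beyond it, the error can stay constant under task diversity alone. We also find the exact error for power-law task strengths.

### Organization of the Paper

Section 2 gives the model and the properties of (1.2). Section 3 presents the estimator and the two theorems. Section 4 works out examples, and Section 5 lists what remains open. Proofs are in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. The semidefinite order is $\preceq$. The projection onto the orthogonal complement of a subspace $\mathcal U$ is $P^\perp_{\mathcal U}$. Put $\phi(v)=v/\sqrt{1+\|v\|^2}$, which is a 1-Lipschitz map.

## 2 Problem setup and main assumptions

### 2.1 The statistical model

**Assumption 2.1.** The entries of $X_1,\dots,X_T$ are independent and centered, with unit variance and sub-Gaussian norm at most $K_0$. The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the features. Also $T\ge s$.

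An estimator is an $s$-dimensional subspace $\widehat{\mathcal U}\subset\mathbb R^d$ computed from the data. We measure its error by the matrix
$$Q(\widehat{\mathcal U})=BP^\perp_{\widehat{\mathcal U}}B^\top .$$
Thus $w_t^\top Qw_t$ is the squared distance from $\theta_t$ to $\widehat{\mathcal U}$. If $B$ has orthonormal rows, then $\|Q\|=\sin^2\angle(\widehat{\mathcal U},B)$.

The local parameter set around $W$ is
$$\mathcal N_\eta(W)=\{\Theta=WB:\ \|BB^\top-I\|\le\eta\}.$$
Every member satisfies $(1-\eta)WW^\top\preceq\Theta\Theta^\top\preceq(1+\eta)WW^\top$. The geometry of the tasks is therefore almost fixed, while the subspace is arbitrary.

### 2.2 The risk matrix

For $k,\tau>0$ and $A\succeq0$, let
$$\Psi(A)=\Big(I+\frac1k\sum_t\frac{w_tw_t^\top}{\tau^2+w_t^\top Aw_t}\Big)^{-1}.$$

**Lemma 2.2.** The map $\Psi$ has a unique fixed point $A=A(k,\tau)$, and $0\prec A\preceq I$. It has the following properties.

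(a) $A(k,\tau)$ is nondecreasing in $k$ and $\tau$, and $A(k,\rho\tau)\preceq\rho^2A(k,\tau)$ for $\rho\ge1$.

(b) $A\succeq(I+W^\top W/(k\tau^2))^{-1}$.

(c) If $W$ has rank $s$ and its largest leverage $h=\max_tw_t^\top(W^\top W)^{-1}w_t$ satisfies $kh<1$, then
$$A\preceq\frac{k\tau^2}{1-kh}(W^\top W)^{-1}.$$

(d) If $\Gamma$ is symmetric, $\|\Gamma-I\|\le\eta<1$, and $A'$ is the fixed point for $W\Gamma^{1/2}$, then $\Gamma^{1/2}A'\Gamma^{1/2}\preceq(1+\eta)A$.

We call $A$ the *risk matrix*. Its equation can be rewritten as
$$\frac1k\sum_t\frac{A^{1/2}w_tw_t^\top A^{1/2}}{\tau^2+w_t^\top Aw_t}=I-A. \tag{2.1}$$
From now on we fix $\eta\in(0,1/2]$ and set $A_\pm=A\big((1\pm\eta)d/m,\sigma\big)$.

## 3 Our method

The estimator below serves to show that the lower bound cannot be raised.

### 3.1 The Reweighted Subspace Pursuit Algorithm

The inputs are $s$, $\sigma$, $\eta$ and a number of rounds $L$. Let $K=K(\eta)$ be a large constant, $\epsilon=\eta/100$ and $n=\lfloor\epsilon m/(3L)\rfloor$. Split each task into $3L$ small batches of size $n$ and a main batch of size $m_0=m-3Ln$. A small batch is used at most once, and the main batch is used in every round.

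Start from any $s$-dimensional subspace $\mathcal U$. In round $j=1,\dots,L$, set $\tau=2^{L-j}\sigma$ and perform three steps.

1. **Weighting Step.** Let $U\in\mathbb R^{d\times s}$ be an orthonormal basis of $\mathcal U$. On a new small batch, regress $y_t$ on $X_tU$. Let $\hat\alpha_t$ be the coefficient and $\hat r_t$ the residual sum of squares divided by $n-s$. Set
$$\omega_t=(\tau^2+\epsilon\hat r_t/16)^{-1/2},\qquad \Omega=\operatorname{diag}(\omega_t).$$

2. **Coefficient Step.** Call the round *early* if $\tau^2\ge Ks^2L^4\sigma^2T/d$, and *late* otherwise.
   - In an early round, use two new small batches to form $Y_1,Y_2\in\mathbb R^{T\times d}$, with rows
   $$\omega_t\big(U\hat\alpha_t+n^{-1}X_t^\top(y_t-X_tU\hat\alpha_t)\big).$$
   In $(Y_1Y_2^\top+Y_2Y_1^\top)/2$, keep the positive parts of the $s$ largest eigenvalues and set the others to zero. Factor the result as $\widehat V\widehat V^\top$ with $\widehat V\in\mathbb R^{T\times s}$. Set $\widehat W=\Omega^{-1}\widehat V$ and $\nu=0$.
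   - In a late round, set $\hat w_t=\hat\alpha_t$ and $\nu=\frac{m_0\sigma^2}{n-s-1}\sum_t\omega_t^2$.

3. **Representation Step.** On the main batch, compute
$$\widehat B=\arg\min_{B'\in\mathbb R^{s\times d}}\ \sum_t\omega_t^2\|y_t-X_tB'^\top\hat w_t\|^2+(d-\nu)\|B'\|_F^2 .$$
Take $\widehat B=0$ if this quadratic is not strictly convex. Replace $\mathcal U$ by an $s$-dimensional subspace containing the rows of $\widehat B$.

The output $\widehat{\mathcal U}$ is the last subspace. Each round needs only linear solves and an eigendecomposition.

Several ingredients are borrowed. Alternating between $W$ and $B$ follows [3], and the product of two independent copies follows [4, 12]. The term $-\nu$ is the usual correction for noisy regressors [13]. Our justification for reusing the main batch is a description-length argument in the spirit of [14].

### 3.2 Theoretical analysis

**Theorem 3.1 (Lower bound).** Under Assumption 2.1, there is $C=C(\eta,K_0)$ with the following property. Let $d\ge Cs$, and let $m$, $T$, $\sigma$ and $W$ be arbitrary. For every estimator, even one that depends on $W$ and $\sigma$, there is $WB\in\mathcal N_\eta(W)$ under which
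$$Q(\widehat{\mathcal U})\succeq(1-\eta)A_-$$
with probability at least $1-Cs/d$. On this event, $\sin^2\angle(\widehat{\mathcal U},B)\ge\frac{1-\eta}{1+\eta}\|A_-\|$.

**Theorem 3.2 (The bound is attained).** Let Assumption 2.1 hold with standard Gaussian features, and let $B$ have orthonormal rows. Suppose that $2^L\ge T+\sqrt m\,\|W\|_F/\sigma$ and $L\ge1$, and put $\Lambda=K^2s^3L^4$. If
$$\min(m,d)\ge\Lambda\qquad\text{and}\qquad T\|A_+\|\le d/\Lambda, \tag{3.1}$$
then, with probability at least $1-\eta$, the output of the algorithm satisfies
$$Q(\widehat{\mathcal U})\preceq(1+\eta)A_+ .$$

The proofs are in Appendices A.2 and A.3.

#### 3.2.1 Remarks on the Main Theoretical Results

Any member of $\mathcal N_\eta(W)$ can be written as $(W\Gamma^{1/2})(\Gamma^{-1/2}B)$ with $\Gamma=BB^\top$. By Lemma 2.2(d), Theorem 3.2 holds throughout $\mathcal N_\eta(W)$ with the factor $(1+\eta)^2$, once its hypotheses are strengthened by constant factors. The two theorems thus determine the local minimax error, including its leading constant.

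The lower bound also applies to the coefficients. Given any estimate $\widehat\Theta$, project its columns onto the column space of $W$. This does not increase the error, and the result has rank at most $s$. Applying Theorem 3.1 to a subspace containing its rows gives
$$\|\widehat\Theta-\Theta\|_F^2\ge(1-\eta)\operatorname{Tr}(WA_-W^\top).$$

The second condition in (3.1) is automatic when $T\le d/\Lambda$. In Example 4.1 below, it reads $m\lambda_s\gtrsim\Lambda\sigma^2$. Up to the factor $\Lambda$, this is the range in which the first term of (1.3) dominates. The second term of (1.3) is a separate cost of not knowing $W$.

## 4 Worked Examples

Write $k=d/m$ and let $e_1,\dots,e_s$ be the standard basis. Asymptotic constants are understood with $\eta\to0$ taken last.

**Example 4.1 (Small leverage).** Suppose that $kh\to0$ and $k\sigma^2/(T\lambda_s)\to0$. Lemma 2.2(b) and (c) give $\|A\|\sim k\sigma^2/(T\lambda_s)$. Under (3.1), the optimal sine angle is therefore
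$$(1+o(1))\,\sigma\sqrt{\frac d{mT\lambda_s}}.$$
Here the bound stated in [1] can be improved by a factor of $\sqrt T$, and by no more.

**Example 4.2 (The leverage threshold).** Let $q$ tasks have $w_t=\sqrt{T\lambda/q}\,e_1$. Choose the other tasks orthogonal to $e_1$, so that $W^\top W=T\lambda I$. The condition number is one, and each of the $q$ tasks has leverage $1/q$. The risk matrix is block diagonal, and $a=A_{11}$ solves
$$k(1-a)=q\,\frac{aT\lambda}{q\sigma^2+aT\lambda}.$$

- If $q>k$ and $T\lambda/\sigma^2\to\infty$ with $q,k$ fixed, then $a\sim\frac{k\sigma^2}{(1-k/q)T\lambda}$. So the factor in Lemma 2.2(c) is exact.
- If $q<k$, then $a\ge1-qm/d$, whatever the values of $T$, $\lambda$ and $\sigma$.

In particular, take $q=1$, $m\le d/2$ and $\eta=1/10$. Every estimator has $\sin^2\angle\ge1/3$, with probability at least $1-Cs/d$, on some instance with $\lambda_s\ge0.9\lambda$. This holds however small $\sigma$ is.

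Consequently no estimator satisfies the sine-angle bound of [1] under task diversity alone. The proof in [1] uses a restricted isometry property that is verified for one fixed subspace but needed for all of them. When $m<d$, a matrix whose only nonzero row is row $1$, chosen in $\ker X_1$, violates that property. The failure of restricted isometry in this model was also noted in [3].

**Example 4.3 (Power-law strengths).** Fix $s$, $\sigma$ and $\beta>1/2$. Let $T=sT_0$, with coefficients $(T_0/i)^\beta e_j$ for $i\le T_0$ and $j\le s$. Then $A=aI$, where
$$k(1-a)=\sum_{i\le T_0}\frac1{1+(i/x)^{2\beta}},\qquad x=T_0(a/\sigma^2)^{1/(2\beta)}.$$
Let $k\to\infty$ and $k/T_0\to0$, and put $c_\beta=\int_0^\infty(1+u^{2\beta})^{-1}du$. The sum lies between $\frac12\min(\lfloor x\rfloor,T_0)$ and $c_\beta x$. This forces $a\to0$ and $1\ll x\ll T_0$, so the sum is asymptotic to $c_\beta x$.

If also $m/\log^4T\to\infty$, then (3.1) holds. The optimal sine angle is
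$$(1+o(1))\,\sigma\Big(\frac{ds}{c_\beta\,mT}\Big)^{\beta}.$$
The rate $\sigma\sqrt{d/(mT\lambda_s)}$ underestimates this by a factor of order $(d/m)^{\beta-1/2}$.

## 5 Concluding Remarks

The risk matrix gives a lower bound for every collection of tasks, and a single algorithm attains it under (3.1). That algorithm needs Gaussian features, known $s$ and $\sigma$, and $m\gtrsim s^3L^4$. We have not determined the exact error for unknown $W$ when $m$ is comparable to $s$, or when the second condition in (3.1) fails. The lower bound remains valid in both cases.

## Appendix A. Proofs

We use the following published results.

- **Hanson–Wright** [15]. If $x$ has independent, centered, unit-variance coordinates of sub-Gaussian norm at most $K_0$, then, with $c=c(K_0)$,
$$\mathbb P(|x^\top Hx-\operatorname{Tr}H|>u)\le2\exp\big(-c\min(u^2/\|H\|_F^2,\ u/\|H\|)\big).$$
- **Gordon** [16]. Let $Y,Y'$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EY_{ab}Y_{a'b'}\ge\mathbb EY'_{ab}Y'_{a'b'}$, with equality when $a=a'$. Then, for continuous $\psi$,
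$$\mathbb E\min_a\max_b(Y_{ab}+\psi_a)\ge\mathbb E\min_a\max_b(Y'_{ab}+\psi_a).$$
- **Chevet–Gordon** [16]. For a standard Gaussian matrix $G$, we have $\mathbb E\|SGS'\|\le\|S\|_F\|S'\|+\|S\|\|S'\|_F$.
- **Powers–Størmer** [17]. For $P,P'\succeq0$, we have $\|P^{1/2}-P'^{1/2}\|_F^2\le\|P-P'\|_*$.

We also use nets, Bernstein's inequality and Gaussian concentration [18], and the inequalities of Efron–Stein and Pinsker. The constants $c,C$ depend only on $K_0$ and the accuracy parameters in force, and never on $K$.

We identify $s\times d$ matrices with vectors so that $\langle v\otimes x,\Xi\rangle=v^\top\Xi x$. The partial trace of an $sd\times sd$ matrix $\mathcal K$ is the $s\times s$ matrix defined by
$$u^\top(\operatorname{ptr}\mathcal K)u'=\operatorname{Tr}\big[(u\otimes I)^\top\mathcal K(u'\otimes I)\big].$$
Hanson–Wright and a $1/4$-net of the sphere in $\mathbb R^s$ give the following fact. If $\Xi\sim\mathcal N(0,\mathcal K)$ and $\|\mathcal K\|\le C/d$, then for fixed $\delta>0$,
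$$\mathbb P\big(\|\Xi\Xi^\top-\operatorname{ptr}\mathcal K\|>\delta\big)\le2\cdot9^se^{-cd}. \tag{A.1}$$

### A.1 Proof of Lemma 2.2

The map $\Psi$ is continuous and monotone, and $0\prec\Psi(0)\preceq\Psi(A)\preceq I$. Its iterates from $I$ therefore decrease to a fixed point, which satisfies (b).

For $\rho>1$ we have $\Psi(\rho A)\prec\rho\Psi(A)$. Suppose that $A_1\preceq\Psi(A_1)$ and $A_2\succeq\Psi(A_2)$, and let $\rho$ be least with $A_1\preceq\rho A_2$. If $\rho>1$, then $A_1\preceq\Psi(\rho A_2)\prec\rho A_2$, which contradicts minimality. Hence $A_1\preceq A_2$. This comparison gives uniqueness and monotonicity in $k$ and $\tau$.

The other claims follow from the same comparison.

- For (a), at level $\rho\tau$ the matrix $A_2=\rho^2A(k,\tau)$ satisfies $\Psi(A_2)\preceq A_2$.
- For (c), let $A_2$ be the stated bound. Then $\tau^2+w_t^\top A_2w_t\le\tau^2/(1-kh)$, so $\Psi(A_2)\preceq A_2$.
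- For (d), the matrix $\tilde A=\Gamma^{1/2}A'\Gamma^{1/2}$ solves the equation for $W$ with $I$ replaced by $\Gamma^{-1}$. Thus $A_1=\tilde A/(1+\eta)$ satisfies $A_1\preceq\Psi(A_1)$. ∎

### A.2 Proof of Theorem 3.1

**Lemma A.1.** Fix $\kappa,\gamma\in(0,1/2]$ and let $d\ge Cs$. Let the vectors $x_i\in\mathbb R^d$ have entries as in Assumption 2.1. For deterministic $v_i\in\mathbb R^s$ and $\Pi\succeq\kappa I$, put $z_i=v_i\otimes x_i$ and
$$\mathcal C=\Big(d\,\Pi\otimes I+\sum_iz_iz_i^\top\Big)^{-1},\quad M=\operatorname{ptr}\mathcal C,\quad J=\Pi+\frac1d\sum_i\phi(v_i)\phi(v_i)^\top.$$

(a) If $J\preceq I$, then $M\succeq(1-\gamma)I$ with probability at least $1-Cs/d$.

(b) Suppose that $I\preceq J\preceq3I$, that all $\|v_i\|^2\le1/\kappa$, and that the $x_i$ are Gaussian. Then $M\preceq(1+\gamma)I$ with probability at least $1-e^{-d}$.

*Proof.* In both cases $\|\mathcal C\|\le1/(\kappa d)$, $\|M\|\le1/\kappa$ and $\sum_i\min(1,\|v_i\|^2)\le6ds$. Let $\bar M=\mathbb EM$, and let $\mathcal C_{-i}$ be $\mathcal C$ with the term $z_iz_i^\top$ omitted.

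*Step 1: concentration.* By Sherman–Morrison, $\mathcal C_{-i}-\mathcal C$ is positive semidefinite, with trace at most $(\kappa d)^{-1}\min(1,z_i^\top\mathcal C_{-i}z_i)$. Also $\mathbb Ez_i^\top\mathcal C_{-i}z_i\le\|v_i\|^2/\kappa$. Applying Efron–Stein to each entry of $M$ gives
$$\mathbb E\|M-\bar M\|_F^2\le(\kappa d)^{-2}\sum_i\min(1,\|v_i\|^2/\kappa)\le Cs/d. \tag{A.2}$$

*Step 2: an approximate equation.* Define
$$H(N)=\Pi+\frac1d\sum_i\frac{v_iv_i^\top}{1+v_i^\top Nv_i},$$
and suppose that
$$1+v_i^\top\bar Mv_i\ge\tfrac\kappa2(1+\|v_i\|^2)\quad\text{for all }i. \tag{A.3}$$
We claim that every eigenvalue $\mu$ of $\bar M$, with unit eigenvector $u$, satisfies
$$|1-\mu\,u^\top H(\bar M)u|\le\kappa\gamma/4. \tag{A.4}$$

Let $M_i=(I\otimes x_i)^\top\mathcal C_{-i}(I\otimes x_i)\succeq0$. Taking the partial trace of $\mathcal C\mathcal C^{-1}=I$ and using Sherman–Morrison gives
$$1=u^\top M\Pi u+\frac1d\sum_i\frac{(u^\top M_iv_i)(v_i^\top u)}{1+v_i^\top M_iv_i}. \tag{A.5}$$
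Discard the indices with $v_i=0$. Put $u_i=v_i/\|v_i\|$ and
$$\chi_i=|u^\top(M_i-M)u_i|+|u_i^\top(M_i-M)u_i|.$$
Condition on $\mathcal C_{-i}$ and apply Hanson–Wright. Since $\|\operatorname{ptr}\mathcal C_{-i}-M\|\le1/(\kappa d)$, we get $\mathbb E\chi_i\le C/\sqrt d$ and, for fixed $\delta$, $\mathbb P(\chi_i>\delta)\le4e^{-cd}$. By Cauchy–Schwarz, the numbers
$$\pi_i=\frac{|v_i^\top u|\,\|v_i\|}{d(1+\|v_i\|^2)}$$
sum to at most $(u^\top Ju\cdot\operatorname{Tr}J)^{1/2}\le3\sqrt s$.

So, when $d/s$ is large enough, three events hold together with positive probability:

- $\|M-\bar M\|\le\delta$;
- $\sum_i\pi_i\chi_i\le\delta$;
- $\chi_i\le\delta$ for each of the at most $6ds$ indices with $\|v_i\|\ge1$.

Take such an outcome, with $\delta\le\kappa/8$. By (A.3), both $1+v_i^\top M_iv_i$ and $1+v_i^\top Mv_i$ are at least $\frac\kappa4(1+\|v_i\|^2)$. This is trivial when $\|v_i\|<1$.

Replacing $M_i$ by $M$ therefore changes the $i$th term of (A.5) by at most $C_\kappa\pi_i\chi_i$. Hence $|1-u^\top MH(M)u|\le C_\kappa\delta$. The same denominator bounds give $\|H(M)\|\le C_\kappa$ and $\|H(M)-H(\bar M)\|\le C_\kappa\delta$. Choosing $\delta$ small proves the deterministic statement (A.4).

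*Step 3: part (a).* Multiply all $v_i$ by $\alpha\in[0,1]$, which preserves $J\preceq I$. Then $\mu=\lambda_{\min}(\bar M)$ is continuous in $\alpha$, and $\mu\ge1$ at $\alpha=0$. If $\mu=1-\gamma/2$ for some $\alpha$, then (A.3) holds there and
$$\mu\,u^\top H(\bar M)u\le\mu\,u^\top\Pi u+u^\top(J-\Pi)u\le1-\kappa\gamma/2.$$
This contradicts (A.4). Thus $\bar M\succeq(1-\gamma/2)I$ at $\alpha=1$, and (A.2) proves (a).

*Step 4: part (b).* Now (A.3) is automatic. If $\mu=\lambda_{\max}(\bar M)\ge1$, then
$$\mu\,u^\top H(\bar M)u\ge\mu\,u^\top\Pi u+u^\top(J-\Pi)u\ge1+\kappa(\mu-1).$$
By (A.4), $\bar M\preceq(1+\gamma/4)I$.

For any unit $u$, put $P=uu^\top\otimes I$. The squared gradient of $u^\top Mu$ with respect to $(x_i)$ is at most
$$4\kappa^{-1}\sum_i\|\mathcal CP\mathcal Cz_i\|^2\le4\kappa^{-1}d\,\|\mathcal C\|^3\le C/d^2.$$
Gaussian concentration and a net prove (b). ∎

**Proof of Theorem 3.1.** Write $A=A_-$. Draw $B$ with i.i.d. $\mathcal N(0,1/d)$ entries and put $\Xi=A^{-1/2}B$. The prior precision of $\Xi$ is $d\,A\otimes I$.

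A sample $i$ of task $t$, divided by $\sigma$, equals $v_i^\top\Xi x_i$ plus standard Gaussian noise, where $v_i=A^{1/2}w_t/\sigma$. In addition to the data, reveal $(\eta d(I-A))^{1/2}\Xi$ plus an independent standard Gaussian matrix.

Given all this information, $\Xi$ is Gaussian. Its covariance is the matrix $\mathcal C$ of Lemma A.1, with $\Pi=A+\eta(I-A)\succeq\eta I$. By (2.1),
$$J=\Pi+(1-\eta)(I-A)=I.$$
Lemma A.1(a) gives $M\succeq(1-\eta/3)I$ with probability at least $1-Cs/d$.

Write $\Xi=\bar\Xi+\Xi_0$, where $\bar\Xi$ is the posterior mean. Let $P$ project onto the orthogonal complement of the span of $\widehat{\mathcal U}$ and the rows of $\bar\Xi$. Then $P$ is determined by the revealed information and any randomness of the estimator, and its corank is at most $2s$. Moreover,
$$A^{-1/2}Q(\widehat{\mathcal U})A^{-1/2}\succeq\Xi P\Xi^\top=\Xi_0P\Xi_0^\top.$$
The conditional mean of the right side is at least $M-\frac{2s}{\eta d}I$. Applying (A.1) to $\Xi_0P$ shows that $Q\succeq(1-\eta)A$, except with probability $Cs/d$.

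By (A.1) again, $\|BB^\top-I\|\le\eta$ has probability at least $1/2$. Conditioning the prior on this event at most doubles the failure probability. Some $B$ in the event therefore has the required property. ∎

### A.3 Proof of Theorem 3.2

Throughout, $k=(1+20\epsilon)d/m_0$, so that $d/m\le k\le(1+\eta)d/m$. We first analyze the Representation Step for fixed inputs. We then show that the first two steps supply suitable inputs, and finally we justify reusing the main batch.

**Lemma A.2.** Suppose that $\sum_ta_ta_t^\top\preceq I$, that $\|a_t\|^2\le1/k$ for all $t$, and that $m_0\ge Cs$. With probability at least $1-e^{-cd}$ over the main batch, every $\Delta\in\mathbb R^{s\times d}$ with $\|\Delta\|_F=1$ satisfies
$$\Big(\frac1{m_0}\sum_t\|X_t\Delta^\top a_t\|^2\Big)^{1/2}\ge\sum_t\|\Delta^\top a_t\|^2-1+6\epsilon .$$

*Proof.* Put $b_t=\Delta^\top a_t$, so that $\sum_t\|b_t\|^2\le1$. Define
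$$\Phi=\min_\Delta\sum_t\big(\|b_t\|\|X_tb_t\|-\sqrt{m_0}\|b_t\|^2\big).$$
For unit vectors $u_t\in\mathbb R^{m_0}$ and independent standard Gaussians $\gamma_t\in\mathbb R$, $g_t\in\mathbb R^d$, $h_t\in\mathbb R^{m_0}$, consider
$$Y=\sum_t\|b_t\|\big(u_t^\top X_tb_t+\gamma_t\|b_t\|\big),\qquad Y'=\sum_t\|b_t\|\big(g_t^\top b_t+\|b_t\|h_t^\top u_t\big).$$
Their covariances differ by
$$\sum_t\|b_t\|\|b_t'\|\,(1-u_t^\top u_t')\,(\|b_t\|\|b_t'\|-b_t^\top b_t')\ge0,$$
which vanishes when $\Delta=\Delta'$.

Let $G$ have rows $\|a_t\|g_t^\top$. Then
$$\Big|\sum_t\|b_t\|g_t^\top b_t\Big|\le\Big\|\sum_t\|b_t\|a_tg_t^\top\Big\|_F\le\|G\|.$$
Gordon's inequality now gives
$$-\mathbb E\Phi\le\mathbb E\|G\|+\mathbb E\Big\|\sum_t\gamma_ta_ta_t^\top\Big\|+\mathbb E\Big\|\sum_t(\|h_t\|-\sqrt{m_0})a_ta_t^\top\Big\|\le\sqrt{d/k}+4\sqrt s.$$
For the first term we used Chevet–Gordon. For the others we used Frobenius second moments, together with $\sum_t\|a_t\|^4\le s$, $\operatorname{Var}\|h_t\|\le1$ and $|\mathbb E\|h_t\|-\sqrt{m_0}|\le1$.

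The function $\Phi$ is $k^{-1/2}$-Lipschitz in the features, so $\Phi\ge\mathbb E\Phi-\epsilon\sqrt{m_0}$ except with probability $e^{-\epsilon^2d/2}$. Also $\sqrt{d/k}\le(1-8\epsilon)\sqrt{m_0}$ and $4\sqrt s\le\epsilon\sqrt{m_0}$. Cauchy–Schwarz finishes the proof. ∎

Fix a round and write $A=A(k,\tau)$. For a triple $(\widehat W,\omega,\nu)$, put $v_t=\omega_tA^{1/2}w_t$ and $\hat v_t=\omega_tA^{1/2}\hat w_t$. Multiplying $\widehat W$ on the right by an orthogonal matrix does not change the row space of $\widehat B$, so we identify triples that differ in this way.

Let $\delta=\delta(\eta)$ be small. Call a triple *admissible* if, for some representative, we can write $w_t-\hat w_t=p_t+f_t$ so that:

- **(C1)** $\tau^2\le\omega_t^{-2}\le\tau^2+\epsilon(\tau^2+w_t^\top Aw_t)$ for all $t$.
- **(C2)** $\sum_t\omega_t^2(\|p_t\|^2+\|A\|\|f_t\|^2)\le\delta^2k$.
- **(C3)** $\omega_t\|f_t\|\le\delta/\sqrt s$ for all $t$, and $f_t=0$ whenever $\|\hat v_t\|>2$.
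- **(C4)** $0\le\nu\|A\|\le\delta d/\sqrt s$ and $\|m_0\sum_t\omega_t\hat v_tf_t^\top+\nu A^{1/2}\|_F\le\delta d$.

Let $\mathcal G$ be the event that $\|X_tB^\top\|\le2\sqrt{m_0}$ on the main batch for every $t$. It fails with probability at most $Te^{-m_0/8}\le\eta/3$.

**Lemma A.3.** Fix a deterministic admissible triple. The probability that $\mathcal G$ holds and the row space of $\widehat B$ violates $Q\preceq(1+25\epsilon)A$ is at most $Ce^{-cd/s}$.

*Proof. Step 1: the Hessian.* Put
$$S=\frac1k\sum_t\phi(\hat v_t)\phi(\hat v_t)^\top,\qquad \mathcal F=d\,A\otimes I+\sum_t\hat v_t\hat v_t^\top\otimes X_t^\top X_t .$$
By (2.1) and (C1), the matrix $k^{-1}\sum_t\phi(v_t)\phi(v_t)^\top$ lies between $(I-A)/(1+\epsilon)$ and $I-A$. By (C2), $\sum_t\|\phi(\hat v_t)-\phi(v_t)\|^2\le2\delta^2k$. For small $\delta$ it follows that
$$\|S+A-I\|\le2\epsilon. \tag{A.6}$$

Apply Lemma A.2 with $a_t=\phi(\hat v_t)/\sqrt{(1+2\epsilon)k}$. Since $\sum_ta_ta_t^\top\succeq I-A-4\epsilon I$, every unit $\Delta$ satisfies
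$$\Big(\frac1{m_0}\sum_t\|X_t\Delta^\top a_t\|^2\Big)^{1/2}+\operatorname{Tr}(\Delta^\top A\Delta)\ge2\epsilon .$$
One of the two terms is at least $\epsilon$, so $\mathcal F\succeq\epsilon^2dI$. By (C4), the objective of the Representation Step is then strictly convex.

Next form the matrix $\mathcal C$ of Lemma A.1 from
$$\Pi=(1+20\epsilon)A+\epsilon^3I,\qquad \tilde v_t=\frac{\hat v_t}{\sqrt{1+\epsilon+\epsilon\|\hat v_t\|^2}},$$
with each $\tilde v_t$ repeated $m_0$ times. Then $\|\tilde v_t\|^2\le1/\epsilon$ and $J=\Pi+\frac{1+20\epsilon}{1+\epsilon}S$, which lies between $I$ and $3I$ by (A.6). The bound $\mathcal F\succeq\epsilon^2dI$ implies $\mathcal C^{-1}\preceq(1+21\epsilon)\mathcal F$. By Lemma A.1(b), except with probability $Ce^{-cd}$,
$$\|\mathcal F^{-1}\|\le(\epsilon^2d)^{-1},\qquad\operatorname{ptr}\mathcal F^{-1}\preceq(1+23\epsilon)I. \tag{A.7}$$

*Step 2: the error.* By rotation invariance, the probability in the lemma is the same for every $B$ with orthonormal rows. We may therefore take $B=(GG^\top)^{-1/2}G$, where $G$ has i.i.d. $\mathcal N(0,1/d)$ entries independent of the features and noise.

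For $\Xi=A^{-1/2}(\widehat B-B)$, the normal equations read $\mathcal F\Xi=R_0+\dots+R_5$, where
$$\begin{aligned}
R_0&=\textstyle\sum_t\omega_t\hat v_t\xi_t^\top X_t-dA^{1/2}G,&R_1&=dA^{1/2}(G-B),\\
R_2&=\textstyle\sum_t\omega_t\hat v_t(X_tB^\top p_t)^\top X_t,&R_3&=\textstyle\sum_t\omega_t\hat v_tf_t^\top B(X_t^\top X_t-m_0I),\\
R_4&=\big(m_0\textstyle\sum_t\omega_t\hat v_tf_t^\top+\nu A^{1/2}\big)B,&R_5&=\nu A\Xi .
\end{aligned}$$
Given the features, $\mathcal F^{-1}R_0$ is centered Gaussian. Its covariance is at most $\mathcal F^{-1}$, because $\omega_t\sigma\le1$. By (A.1) and (A.7), its squared spectral norm as an $s\times d$ matrix is at most $1+24\epsilon$, except with probability $Ce^{-cd}$.

We bound the other terms with constants $C_\epsilon$ that do not depend on $\delta$.

- **$R_1$.** Since $d\ge Cs^2$, all singular values of $G$ are within $\delta/\sqrt s$ of one, except with probability $2e^{-cd/s}$. Then $\|R_1\|_F\le\delta d$.
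- **$R_2$.** Let $\mathcal Z$ be the map $\Delta\mapsto(X_t\Delta^\top\hat v_t)_t$. Then $\mathcal Z^\top\mathcal Z\preceq\mathcal F$ and $R_2=\mathcal Z^\top(\omega_tX_tB^\top p_t)_t$. On $\mathcal G$, (C2) gives $\|\mathcal F^{-1}R_2\|_F\le\|\mathcal F^{-1}\|^{1/2}\,2\delta\sqrt{m_0k}\le C_\epsilon\delta$.
- **$R_3$.** For unit $u,b$, the number $u^\top R_3b$ is a sum of independent centered terms, $m_0$ for each task with $f_t\ne0$. Their sub-exponential norms are at most an absolute constant times $\delta|u^\top\hat v_t|/\sqrt s$. Over these tasks, $|u^\top\hat v_t|\le2$ and $\sum_t(u^\top\hat v_t)^2\le10k$. Bernstein's inequality and nets give $\|R_3\|\le C_\epsilon\delta d/\sqrt s$, except with probability $2e^{-d}$. Hence $\|R_3\|_F\le C_\epsilon\delta d$.
- **$R_4$ and $R_5$.** By (C4), $\|R_4\|_F\le\delta d$ and $\|R_5\|_F\le\delta d\|\Xi\|$.

Altogether, $\|\Xi\|\le\sqrt{1+24\epsilon}+C_\epsilon\delta(1+\|\Xi\|)$. For small $\delta$ this gives $\|\Xi\|^2\le1+25\epsilon$. The lemma follows from $Q\preceq(B-\widehat B)(B-\widehat B)^\top$. ∎

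This fixes $\delta$. The constant $K$ is chosen last.

**Lemma A.4.** If a round starts from a fixed subspace with $Q\preceq8A$, then its triple is admissible with probability at least $1-\eta/(3L)$.

*Proof.* Put $q_t=w_t^\top Qw_t$ and $r_t=\sigma^2+q_t$. The triple does not depend on the choice of basis $U$, so we may assume $BU=(I-Q)^{1/2}$.

The regression in the Weighting Step is a Gaussian linear model with noise variance $r_t$. Hence
$$\hat\alpha_t=(I-Q)^{1/2}w_t+\sqrt{r_t}\,\zeta_t,\qquad (n-s)\hat r_t/r_t\sim\chi^2_{n-s}.$$
The $\zeta_t$ are i.i.d., centered and independent of the weights, with covariance $I/(n-s-1)$. The law of $\|\zeta_t\|^2$ is that of a ratio $\chi_s^2/\chi^2_{n-s+1}$ of independent variables, so $\mathbb E\|\zeta_t\|^4\le Cs^2/n^2$.

We have $T\le2^L$ and $m/n\le CL$. So, except with probability $\eta/(10L)$, all tasks satisfy
$$r_t/2\le\hat r_t\le2r_t,\qquad\|\zeta_t\|^2\le CsL^2/m\le1/(Ks). \tag{A.8}$$
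The first bound implies (C1). Combined with $Q\preceq8A$ and the trace of (2.1), it also gives
$$\omega_t^2r_t\le C,\qquad\sum_t\omega_t^2q_t\le Cks. \tag{A.9}$$

*Early rounds.* Take $f_t=0$, so that only (C2) needs proof. Condition on a first batch satisfying (A.8). By (A.9) and the definition of an early round,
$$R:=\sum_t\omega_t^2r_t\le Cks+\frac{T\sigma^2}{\tau^2}\le\frac{Cd}{Ks^2L^4}.$$
Write $Y_a=\Omega WB+N_a$ for $a=1,2$. With $\Delta_t=\theta_t-U\hat\alpha_t$ and $\rho_t=X_t\Delta_t+\xi_t$, row $t$ of $N_a$ is $\omega_t(X_t^\top\rho_t/n-\Delta_t)$. Since $\sigma^2+\|\Delta_t\|^2\le2r_t$, this row is centered with covariance at most $(4\omega_t^2r_t/n)I$.

The part of $X_t$ orthogonal to $\Delta_t$ is independent of $\rho_t$. Adding and subtracting an independent Gaussian in the direction of $\Delta_t$, we can write
$$N_a=D_aG_a+N_a',\qquad D_a=\operatorname{diag}(\omega_t\|\rho_t\|/n),\qquad\mathbb E\|N_a'\|_F^2\le CR/n,$$
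where $G_a$ is standard Gaussian and independent of $D_a$.

Except with probability $\eta/(10L)$, all $\|\rho_t\|^2\le4nr_t$ in both batches. Then $\|D_a\|^2\le C/n$ and $\|D_a\|_F^2\le CR/n$. Restrict the expectations below to this event. Chevet–Gordon gives
$$\mathbb E\|D_aG_a\|\le C\sqrt{(d+R)/n},\qquad \mathbb E\|D_1G_1G_2^\top D_2\|\le C(\sqrt{Rd}+R)/n,$$
where the second bound conditions first on $D_1$ and $D_2G_2$. By independence of the batches, $\mathbb E\|N_1N_2^\top\|\le C(\sqrt{Rd}+R)/n$.

Let $E=(N_1+N_2)B^\top/2$ and $V=\Omega W+E$. Then $\mathbb E\|E\|_F^2\le CsR/n$, and expanding the product shows that
$$\big\|\tfrac12(Y_1Y_2^\top+Y_2Y_1^\top)-VV^\top\big\|\le\beta:=\|N_1N_2^\top\|+\|E\|^2 .$$
Weyl's inequality gives $\|\widehat V\widehat V^\top-VV^\top\|\le2\beta$.

Put $P=VV^\top$ and $P'=\widehat V\widehat V^\top$. The minimum of $\|\widehat VO-V\|_F^2$ over orthogonal $O$ equals $\operatorname{Tr}P+\operatorname{Tr}P'-2\|P^{1/2}P'^{1/2}\|_*$. This is at most $\|P^{1/2}-P'^{1/2}\|_F^2$, and hence at most $4s\beta$ by Powers–Størmer. Therefore
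$$\mathbb E\min_O\|\Omega(\widehat WO-W)\|_F^2\le\frac{C(s\sqrt{Rd}+s^2R)}n\le\frac{Ck}{\sqrt K\,L}.$$
For large $K$, Markov's inequality gives (C2), except with probability $\eta/(10L)$.

*Late rounds.* Lemma 2.2(a) and (3.1) give
$$\|A\|\le\frac1{Ks},\qquad\|A\|\sum_t\sigma^2\omega_t^2\le\frac d\Lambda. \tag{A.10}$$
Write $\hat w_t=w_t+\sigma\zeta_t+p_t'$. Then $\|p_t'\|\le(\|Q\|^{1/2}+\|\zeta_t\|)\sqrt{q_t}$, so (A.8)–(A.10) give
$$\omega_t^2\|p_t'\|^2\le\frac C{Ks},\qquad \sum_t\omega_t^2\|p_t'\|^2\le\frac{Ck}K.$$

Let $\mathcal I=\{t:\|v_t\|\le1\}$. By (2.1), both $|\mathcal I^c|$ and $\sum_{\mathcal I}\|v_t\|^2$ are at most $2ks$. Set
$$f_t=-\sigma\zeta_t\mathbf 1_{t\in\mathcal I},\qquad p_t=-p_t'-\sigma\zeta_t\mathbf 1_{t\notin\mathcal I}.$$
By (A.8) and (A.10), the left side of (C2) is at most $Ck/K$. The same bounds give $\omega_t\|f_t\|\le(Ks)^{-1/2}$, $\|\hat v_t\|\le2$ on $\mathcal I$, and $\nu\|A\|\le CLd/\Lambda$. For large $K$, this proves everything except the second part of (C4).

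The matrix in that condition equals
$$\begin{aligned}
&-m_0\sigma\sum_{\mathcal I}\omega_tv_t\zeta_t^\top-m_0\sigma^2A^{1/2}\sum_{\mathcal I}\omega_t^2\big(\zeta_t\zeta_t^\top-\mathbb E\zeta_t\zeta_t^\top\big)\\
&\qquad+m_0A^{1/2}\sum_{\mathcal I}\omega_t^2p_t'f_t^\top+\frac{m_0\sigma^2}{n-s-1}\sum_{\mathcal I^c}\omega_t^2\,A^{1/2}.
\end{aligned}$$
Condition only on the weights. The first two terms are then sums of independent centered matrices. Their mean squared Frobenius norms are at most $Cs^2Ld$ and $Cs^2L^2d/\Lambda$. Each therefore has norm at most $\delta d/4$, except with total probability $Cs^2L/d\le\eta/(10L)$.

On (A.8), the third term has norm at most $Cm_0k/K\le Cd/K$, by Cauchy–Schwarz. The fourth has norm at most $CLks^{3/2}\le Cd/K$. This proves (C4). ∎

**Proof of Theorem 3.2.** Call a round *bad* if its triple is admissible, $\mathcal G$ holds, and the conclusion of Lemma A.3 fails. The triple depends on the main batch through the incoming subspace, so Lemma A.3 does not apply directly.

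The triple is unchanged when the features and the incoming subspace are rotated together. By polar decomposition, we can rotate that subspace onto the first $s$ coordinates and $B$ onto
$$B_Q=\big[(I-Q)^{1/2},\ Q^{1/2},\ 0\big].$$
The new small batches are rotation invariant. Hence, given the main batch and all earlier batches, the law $\mu_Q$ of the triple depends only on the $s\times s$ matrix $Q$.

Pinsker's inequality, applied to the new batches, gives
$$\operatorname{TV}(\mu_Q,\mu_{Q'})\le\sqrt m\,\|W(B_Q-B_{Q'})\|_F/\sigma\le2^L\|B_Q-B_{Q'}\|.$$
The matrices $B_Q$ have a net of radius $\eta2^{-L}/(6L)$ with at most $e^{Cs^2L}$ points. At each net point, draw a triple from $\mu_{Q'}$ independently of the main batch, so that Lemma A.3 applies. Summing over the net,
$$\mathbb P(\text{the round is bad})\le\frac\eta{6L}+Ce^{Cs^2L-cd/s}\le\frac\eta{3L},$$
because $d\ge K^2s^3L^4$.

Initially $Q\preceq I\preceq2A(k,2^L\sigma)$, by Lemma 2.2(b). Suppose that a round at level $\tau$ starts with $Q\preceq2A(k,2\tau)$. Then $Q\preceq8A(k,\tau)$ by Lemma 2.2(a), so Lemma A.4 applies. If the triple is admissible, $\mathcal G$ holds and the round is not bad, then the round ends with $Q\preceq(1+25\epsilon)A(k,\tau)$, and the induction continues.

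The failure probabilities of $\mathcal G$ and of all $L$ rounds sum to at most $\eta$. The last round has $\tau=\sigma$, and $(1+25\epsilon)A(k,\sigma)\preceq(1+\eta)A_+$. ∎
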